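# The Price of Positive Weights in MMD Quantization: From $M$ Signed Particles to $M^3$ Positive Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantization under the maximum mean discrepancy (MMD) can be posed with real weights or with nonnegative weights, and algorithms exist for both problems. We ask how many positive particles are needed to imitate $M$ signed ones. For the Gaussian kernel, the answer is of order $M^3$. For every target in every dimension, the best nonnegative quantization with $M^3$ particles has at most $7M^2$ times the error of the best signed quantization with $M$ particles. With fewer than about $(M/12)^3$ positive particles, the ratio of the errors is unbounded. A polynomial loss is also unavoidable: already for isotropic Gaussian targets, a constant ratio requires $\exp(\Omega(\sqrt M))$ positive particles. Finally, we give a smooth planar target with a locally optimal quantization that has a negative weight, which refutes a conjectured extension of the univariate positivity theorem.

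## 1 INTRODUCTION

A weighted quantization replaces a probability measure $\pi$ on $\mathbb R^d$ by a finite sum $\sum_i w_i\delta_{y_i}$. We measure its error by the MMD of the Gaussian kernel $\kappa(x,y)=e^{-|x-y|^2/2}$,
$$\mathrm{MMD}(\pi,\mu)^2=\iint\kappa\;\mathrm d(\pi-\mu)\,\mathrm d(\pi-\mu).$$
Other bandwidths reduce to this one by dilation. There are two natural optimal errors:
$$e_M(\pi)=\inf_{y_i\in\mathbb R^d,\;w_i\in\mathbb R}\mathrm{MMD}\Big(\pi,\sum_{i=1}^M w_i\delta_{y_i}\Big),\qquad e_N^+(\pi)=\inf_{y_i\in\mathbb R^d,\;w_i\ge0}\mathrm{MMD}\Big(\pi,\sum_{i=1}^N w_i\delta_{y_i}\Big).$$
Neither problem constrains the total mass.

Belhadji, Sharp and Marzouk (2025) propose two algorithms for the first problem. *Mean shift interacting particles* (MSIP) is a preconditioned descent of
$$F_M(y_1,\dots,y_M)=\min_{w\in\mathbb R^M}\tfrac12\mathrm{MMD}\Big(\pi,\sum_i w_i\delta_{y_i}\Big)^2,$$
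and may use weights of either sign. Their Wasserstein–Fisher–Rao particle system (WFR-IPS) keeps all weights positive, so its error with $N$ particles is at least $e_N^+(\pi)$. They report that the final MSIP weights were positive in all runs of their test (their Appendix A.9). This raises a question: **what can negative weights gain, and how many extra particles does a positive method need to make up for them?**

Our **main contributions** are the following.

- We prove that $e^+_{M^3}(\pi)\le 7M^2\,e_M(\pi)$ for every target and dimension. In fixed dimension, $O(M)$ positive particles suffice, with loss $O(M)$.
- We show that the exponent three is exact. With fewer than about $(M/12)^3$ positive particles, no loss factor depending only on $M$ is valid.
- We show that polynomially many positive particles must sometimes lose a factor of order $\sqrt M/\log M$. For suitable Gaussian targets, polynomially many signed particles reach 1% relative error, while $e^{\sqrt d}$ positive particles cannot get below 99%.
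- We construct a smooth target in the plane for which $F_7$ has a local minimizer with a negative weight.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A.

**Notation.** We write $e_0(\pi)=\mathrm{MMD}(\pi,0)$. The same definitions apply to any finite nonnegative measure $\pi$, and all the errors are homogeneous in $\pi$. The symbol $\preceq$ is the order on self-adjoint operators, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Signs of optimal weights

On the line, total positivity of the Gaussian kernel forces the weights at locally optimal nodes to be positive. Karvonen, Kanagawa and Särkkä (2019, Corollary 1) present this result, trace it to the 1970s, and conjecture a multivariate version. Logarajah, Knoblauch and Sharrock (2026) prove univariate positivity at all stationary points of $F_M$.

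For exact polynomial cubature, the corresponding distinction is between signed and nonnegative sums of powers of linear forms; see Reznick (1992) and di Dio and Kummer (2021).

### 2.2 Positive quadrature rules

We use the following theorem of Richter (1957); see also Bayer and Teichmann (2006). *Given a finite nonnegative measure carried by a measurable set $E$, and $n$ integrable functions, some nonnegative measure with at most $n$ atoms, all in $E$, gives the functions the same integrals.*

Hayakawa, Oberhauser and Lyons (2022) construct positive kernel quadratures by matching a finite family of functions together with one function that controls the remainder. We borrow this device. Their bounds, and those of Hayakawa (2026), involve the spectral tail of the kernel or of a low-rank approximation to it. This tail can greatly exceed $e_M(\pi)$. For a very diffuse target it is close to one, while $e_0(\pi)$ is close to zero. We know of no earlier multivariate bound on $e_N^+(\pi)$ by a multiple of $e_M(\pi)$.

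No such bound holds for general kernels. Take the linear kernel on the set consisting of the $n$ coordinate vectors and $(-1,\dots,-1)$, with $\pi$ uniform on the coordinate vectors. One signed node is exact, but an exact nonnegative rule needs $n$ nodes. Tractability theory provides lower bounds for positive rules (Novak, 1999; Novak and Woźniakowski, 2010, Theorem 10.2). It also provides exact signed rules with $d+1$ nodes for tensor products of two-dimensional spaces (Novak, Sloan and Woźniakowski, 1997).

### 2.3 The Gaussian kernel as a square

Let $\mathcal F$ be the real Fock space (Bargmann, 1961) of power series $f(u)=\sum_\alpha f_\alpha u^\alpha$ on $\mathbb R^d$ with $\|f\|^2=\sum_\alpha\alpha!f_\alpha^2<\infty$. Its norm is invariant under orthogonal changes of variables, and $\langle f,e^{u\cdot x}\rangle=f(x)$. On exponential polynomials, $\partial_j$ is adjoint to multiplication by $u_j$, and
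$$\|u_jf\|^2=\|f\|^2+\|\partial_jf\|^2,\qquad \sum_j\|\partial_jf\|^2=\sum_\alpha|\alpha|\,\alpha!f_\alpha^2.\tag{1}$$

Put $c_x(u)=e^{u\cdot x-|x|^2/2}$ and $\hat\pi=\int c_x\,\mathrm d\pi(x)$. Then $\langle c_x,c_y\rangle=\kappa(x,y)$, so $\mathrm{MMD}(\pi,\mu)=\|\hat\pi-\hat\mu\|$.

We identify $\mathcal F\otimes\mathcal F$ with the Fock space in the $2d$ variables $(u,v)$. The map $Jf(u,v)=f\big((u+v)/\sqrt2\big)$ is an isometry, and
$$Jc_x=\phi_x\otimes\phi_x,\qquad \phi_x:=c_{x/\sqrt2}.$$
In particular $\kappa(x,y)=\langle\phi_x,\phi_y\rangle^2$. Hinrichs, Krieg, Novak and Vybíral (2021) use such factorizations to bound the error of signed rules from below. We use this one to construct positive rules.

## 3 MAIN RESULTS

### 3.1 Replacing signed particles by positive ones

**Theorem 3.1.** *Let $M\ge2$, $k=\min(d,M-1)$ and*
$$N=1+\min\Big\{(k+1)\tfrac{M(M+1)}2,\;2^{k+2}M\Big\}.$$
*Every probability measure $\pi$ on $\mathbb R^d$ satisfies*
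$$e_N^+(\pi)\le(1+7Mk)\,e_M(\pi).$$
*In particular, $e^+_{M^3}(\pi)\le7M^2e_M(\pi)$.*

The theorem needs no assumption on the tails of $\pi$, the separation of the nodes, or the size of the signed weights. When $d<M$, the positive rule can be chosen inside the support of $\pi$.

The proof, in Appendix A.2, rests on one inequality. Fix distinct nodes $y_1,\dots,y_M$. Let $P$ be the orthogonal projection onto $V=\mathrm{span}\{\phi_{y_i}\}$, and let $Q=I-P$. Define the finite-rank operators
$$B_j=(Qu_jP)^*,\qquad G=\sum_{j=1}^dB_j^*B_j.$$
Thus $B_j=P\partial_jQ$ on exponential polynomials, and $G=QGQ\succeq0$.

**Proposition 3.2.** *We have $\operatorname{tr}G=Md$. If $f\in\mathcal F$ and $\nabla f$ vanish at all midpoints $(y_i+y_l)/2$, $1\le i\le l\le M$, then $Z=(Q\otimes Q)Jf$ satisfies*
$$\|f\|^2\le\|Z\|^2+2\langle Z,(I\otimes G)Z\rangle.\tag{2}$$

The operator $(Q\otimes Q)J$ annihilates every signed rule on these nodes. The part of $\hat\pi$ that it sees is therefore no larger than the error of any such rule. Inequality (2) says that this operator sees everything outside a subspace of dimension $O(M^2d)$, and Richter's theorem handles that subspace. The proof of the proposition is in Appendix A.1.

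### 3.2 Cubically many particles are necessary

**Theorem 3.3.** *For every $m\ge2$ there are probability measures $\pi_\tau$ on $\mathbb R^{3m}$, each with $m^3$ atoms, such that as $\tau\downarrow0$,*
$$e_{12m+8}(\pi_\tau)=O(\tau^8),\qquad \tau^{-8}\,e^+_{m^3-1}(\pi_\tau)\to\infty .$$

The target is a product of three measures on a moment curve. The signed rule is a sparse grid in the sense of Smolyak (1963). See Appendix A.3.

Let $N_*(M)$ be the least $N$ for which some finite $C=C(M)$ satisfies $e_N^+(\pi)\le C\,e_M(\pi)$ for all dimensions and all targets. Theorems 3.1 and 3.3 determine its order.

**Corollary 3.4.** *For $M\ge32$,*
$$\Big\lfloor\frac{M-8}{12}\Big\rfloor^3\le N_*(M)\le M^3.$$

### 3.3 The loss factor cannot be constant

The next result shows that negative weights matter even for log-concave targets.

**Theorem 3.5.** *Let $d\ge2$, $0<\theta<1$ and $\pi=\mathcal N\big(0,\frac{\theta}{1-\theta}I_d\big)$. Let*
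$$p_n=(1-\theta^2)^{d/2}\binom{d/2+n-1}{n}\theta^{2n},\qquad n\ge0,$$
*be the negative binomial probabilities. For all integers $N,r\ge1$,*
$$\frac{e_N^+(\pi)^2}{e_0(\pi)^2}\ge1-N^\theta p_0,\qquad \frac{e_{(2d+1)^r}(\pi)^2}{e_0(\pi)^2}\le\sum_{n>r}p_n .$$

The standard argument for positive rules gives $1-Np_0$, which is vacuous in the regime used below. The improvement from $N$ to $N^\theta$ produces the separation.

**Corollary 3.6.**

*(a) For every $\delta\in(0,1)$ there is an integer $r$ such that, in all sufficiently large dimensions, some isotropic Gaussian $\pi$ satisfies*
$$e_{(2d+1)^r}(\pi)\le\delta\,e_0(\pi),\qquad e_N^+(\pi)\ge(1-\delta)\,e_0(\pi)\quad\text{for all }N\le e^{\sqrt d}.$$

*(b) If $2\le N\le e^{\sqrt d/4}$, some isotropic Gaussian $\pi$ on $\mathbb R^d$ satisfies*
$$e_N^+(\pi)\ge\frac{\sqrt d}{6\log N}\,e_{2d+1}(\pi)\quad\text{and}\quad e_N^+(\pi)>0.$$

Take $M=2d+1$ in (b). If $N$ is polynomial in $M$, the worst-case loss is at least of order $\sqrt M/\log M$. A constant loss requires $N\ge\exp(\Omega(\sqrt M))$. These bounds apply to WFR-IPS for every initialization and running time. Both statements are proved in Appendix A.4.

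### 3.4 Negative weights at a steady state

**Proposition 3.7.** *For every $C>0$ there is a probability measure $\pi$ on $\mathbb R^2$, with a smooth compactly supported density, such that $F_7$ has a local minimizer with the following properties. Its nodes are distinct, six of its optimal weights are positive, and one is negative. The resulting quantization $\mu$ satisfies*
$$e_7^+(\pi)>C\,\mathrm{MMD}(\pi,\mu).$$

The positivity theorem of Section 2.1 therefore fails in the plane. By Theorem 3.4 of Belhadji et al. (2025), this configuration is a fixed point of MSIP. The proof is in Appendix A.5.

## 4 DISCUSSION

For the Gaussian kernel, signed and nonnegative quantization are equivalent up to polynomial factors in both the particle count and the error. Neither factor can be removed, and the particle count has exponent exactly three.

We have not determined the exponent of the loss. With $M^3$ positive particles, it lies between $1/2$ and $2$. We also do not know whether the local minimizer in Proposition 3.7 is global. Our comparisons concern optimal errors, and do not assert that either algorithm attains them. Finally, the proof uses the identity $Jc_x=\phi_x\otimes\phi_x$, so Matérn and inverse multiquadric kernels would require a different argument.

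## A Proofs

### A.1 Proof of Proposition 3.2

The space $V$ has dimension $M$. It is spanned by exponentials, so it is invariant under each $\partial_j$, that is, $\partial_jP=P\partial_jP$.

**Step 1: The trace.** We use a commutator computation of the kind familiar from Berger and Shaw (1973). By (1),
$$\|Qu_jP\|_{\rm HS}^2=\|u_jP\|_{\rm HS}^2-\|Pu_jP\|_{\rm HS}^2=M+\|\partial_jP\|_{\rm HS}^2-\|P\partial_jP\|_{\rm HS}^2=M.$$
Summing over $j$ gives $\operatorname{tr}G=Md$.

**Step 2: Decomposition.** The vanishing conditions are finitely many continuous linear constraints. Polynomials satisfying them are therefore dense in the subspace they define. Both sides of (2) are continuous, so we may assume that $f$ is a polynomial. All functions below are then exponential polynomials.

Let $H=Jf$. Since $H(y_i/\sqrt2,y_l/\sqrt2)=f((y_i+y_l)/2)$, and likewise for first derivatives,
$$(P\otimes P)H=0,\qquad(P\otimes P)\partial_{v_j}H=0.\tag{3}$$
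Hence $H=X+X'+Z$, where $X=(Q\otimes P)H$ and $X'=(P\otimes Q)H$. The three terms are orthogonal. Since $H$ is symmetric, $X'(u,v)=X(v,u)$. Thus
$$\|f\|^2=2\|X\|^2+\|Z\|^2.\tag{4}$$

**Step 3: A differential equation for $X$.** Let $D_j=\partial_{u_j}-\partial_{v_j}$. Since $D_jH=0$, we have $D_jX=-D_j(X'+Z)$.

Apply $I\otimes P$ to this identity. It fixes $D_jX$, because $V$ is invariant under differentiation. It commutes with $\partial_{u_j}$ and annihilates $X'+Z$. Therefore
$$D_jX=(I\otimes B_j)(X'+Z).$$
By (3),
$$(I\otimes B_j)X'=(P\otimes P)\partial_{v_j}H-\partial_{v_j}(P\otimes P)H=0.$$
It follows that
$$\sum_j\|D_jX\|^2=\sum_j\|(I\otimes B_j)Z\|^2=\langle Z,(I\otimes G)Z\rangle.\tag{5}$$

**Step 4: A spectral gap.** Use the orthogonal coordinates $s=(u+v)/\sqrt2$ and $t=(u-v)/\sqrt2$, in which $D_j=\sqrt2\,\partial_{t_j}$. By the monomial expansion in (1), $\sum_j\|\partial_{t_j}X\|^2$ is at least the squared norm of the part of $X$ that is odd in $t$. That part is $(X-X')/2$. Its squared norm is $\|X\|^2/2$, because $X\perp X'$. Hence
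$$\sum_j\|D_jX\|^2\ge\|X\|^2 .$$
Together with (4) and (5), this proves (2). ∎

### A.2 Proof of Theorem 3.1

Keep the notation of Section 3.1, and set
$$a_x=P\phi_x,\qquad b_x=Q\phi_x,\qquad g(x)=\langle b_x,Gb_x\rangle.$$
These are bounded continuous functions of $x$, and $\|a_x\|^2+\|b_x\|^2=1$.

**Lemma A.1.** *For every $x$, $\;\|a_x\|^2\|b_x\|^2\le g(x)$.*

*Proof.* For $\psi\in\mathrm{span}\{c_y:y\in\mathbb R^d\}$ and $\xi\in\mathbb R^d$, we claim that
$$\sum_j\|(\partial_j-\xi_j)\psi\|^2\ge\|\psi\|^2-\langle\psi,c_\xi\rangle^2 .$$
For $\xi=0$ this follows from (1). The general case follows by applying the isometry $c_y\mapsto c_{y-\xi}$, which turns $\partial_j-\xi_j$ into $\partial_j$.

Take $\xi=x/\sqrt2$ and $\psi=a_x$. The right side equals $\|a_x\|^2-\|a_x\|^4=\|a_x\|^2\|b_x\|^2$. Since $(\partial_j-\xi_j)\phi_x=0$ and $(\partial_j-\xi_j)a_x\in V$,
$$(\partial_j-\xi_j)a_x=-P(\partial_j-\xi_j)b_x=-B_jb_x.$$
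So the left side equals $g(x)$. ∎

**Lemma A.2.** *There is a subspace $W\subset\mathcal F$ of dimension at most $\min\{(d+1)M(M+1)/2,\;2^{d+2}M\}$ whose orthogonal projection $\Pi$ satisfies*
$$\|(I-\Pi)c_x\|^2\le2\|b_x\|^2\big(\|b_x\|^2+g(x)\big)\qquad\text{for all }x.\tag{6}$$

*Proof.* Let $T=2J^*\big(Q\otimes(Q+G)\big)J$, a bounded nonnegative operator. Let $W$ be its spectral subspace for $[0,1)$. Then $I-\Pi\preceq T$, and evaluating at $c_x$ gives (6).

Every nonzero $f\in W$ has $\langle f,Tf\rangle<\|f\|^2$. It therefore suffices to find, for each of the two dimension bounds, a subspace of at most that codimension on which $\langle f,Tf\rangle\ge\|f\|^2$. Proposition 3.2 provides the first.

For the second, let $S=J^*(P\otimes I)J$. In the orthonormal basis $q_\beta=u^\beta/\sqrt{\beta!}$,
$$Jq_\beta=\sum_{\alpha\le\beta}\Big(2^{-|\beta|}\tbinom\beta\alpha\Big)^{1/2}q_\alpha\otimes q_{\beta-\alpha}.$$
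Since $\sum_{n\ge a}2^{-n}\binom na=2$ for every integer $a\ge0$,
$$\operatorname{tr}S=\sum_\alpha\|Pq_\alpha\|^2\sum_{\beta\ge\alpha}2^{-|\beta|}\tbinom\beta\alpha=2^dM.$$
Thus $S\preceq\frac14I$ on a subspace of codimension at most $2^{d+2}M$. Now use $Q\otimes Q\succeq I-P\otimes I-I\otimes P$ and the symmetry of $Jf$. On that subspace they give
$$\langle f,Tf\rangle\ge2\big(\|f\|^2-2\langle f,Sf\rangle\big)\ge\|f\|^2.\qquad∎$$

To prove the theorem, fix a signed rule $\mu=\sum_{i=1}^Mw_i\delta_{y_i}$. We may assume that its nodes are distinct, by merging atoms and adding atoms of weight zero. We construct a nonnegative $\nu$ with at most $N$ atoms such that $\mathrm{MMD}(\pi,\nu)\le(1+7Mk)\,\mathrm{MMD}(\pi,\mu)$. Taking the infimum over $\mu$ then finishes the proof.

**Step 1: Reduction to dimension $k$.** After a rigid motion, the nodes lie in $\mathbb R^k\times\{0\}$. Write $x=(x',x'')$ accordingly. Setting $u_{k+1}=\dots=u_d=0$ is an orthogonal projection of $\mathcal F$. It sends $\hat\pi$ to $\widehat{\pi'}$, where $\pi'$ is the image of $e^{-|x''|^2/2}\pi$ under $x\mapsto(x',0)$. For every finite signed measure $\sigma$ on $\mathbb R^k\times\{0\}$,
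$$\|\hat\pi-\hat\sigma\|^2=\|\hat\pi-\widehat{\pi'}\|^2+\|\widehat{\pi'}-\hat\sigma\|^2 .$$
It therefore suffices to treat the finite nonnegative measure $\pi'$. From now on, $d=k$ and $\pi$ is a finite nonnegative measure. Put $\varepsilon=\mathrm{MMD}(\pi,\mu)$.

**Step 2: What the signed rule certifies.** Since $b_{y_i}=0$,
$$R:=\int b_x\otimes b_x\,\mathrm d\pi(x)=(Q\otimes Q)J(\hat\pi-\hat\mu).$$
Hence
$$\iint\langle b_x,b_z\rangle^2\,\mathrm d\pi(x)\,\mathrm d\pi(z)=\|R\|^2\le\varepsilon^2.\tag{7}$$
Let $\gamma_l\ge0$ and $\psi_l$ be the eigenvalues and unit eigenvectors of $G$. Then
$$\int g\,\mathrm d\pi=\sum_l\gamma_l\langle R,\psi_l\otimes\psi_l\rangle\le Md\,\varepsilon.\tag{8}$$

Let $E=\{x:\|b_x\|^2\le\frac12\}$. Split $\pi=\pi_1+\pi_2$ into its restrictions to $E$ and to the complement of $E$. By Lemma A.1,
$$\|b_x\|^2\le2g(x)\ \text{ on }E,\qquad\|a_x\|^2\le2g(x)\ \text{ off }E.\tag{9}$$

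**Step 3: Discarding $\pi_2$.** We have $\kappa(x,z)=(\langle a_x,a_z\rangle+\langle b_x,b_z\rangle)^2$. Minkowski's inequality in $L^2(\pi_2\otimes\pi_2)$, with (7) and (9), gives
$$\|\hat\pi_2\|\le\int\|a_x\|^2\,\mathrm d\pi_2+\varepsilon\le2\int g\,\mathrm d\pi_2+\varepsilon .$$

**Step 4: Compressing $\pi_1$.** By (6) and (9), $\|(I-\Pi)c_x\|\le\sqrt{12}\,g(x)$ on $E$. Apply Richter's theorem to $\pi_1$, with the function $g$ and the coordinates of $\Pi c_x$. It gives a nonnegative $\nu$ on $E$, with at most $1+\dim W\le N$ atoms, such that
$$\Pi\hat\nu=\Pi\hat\pi_1,\qquad\int g\,\mathrm d\nu=\int g\,\mathrm d\pi_1.$$
Consequently
$$\|\hat\pi_1-\hat\nu\|\le\int\|(I-\Pi)c_x\|\,\mathrm d(\pi_1+\nu)\le2\sqrt{12}\int g\,\mathrm d\pi_1\le7\int g\,\mathrm d\pi_1 .$$

Adding the two bounds and using (8) gives $\|\hat\pi-\hat\nu\|\le(1+7Md)\varepsilon$, as required. The last assertion of the theorem follows from $k\le M-1$ and $1+M^2(M+1)/2\le M^3$. ∎

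### A.3 Proof of Theorem 3.3

We first pass from moments to MMD. Fix positive integers $s_1,\dots,s_d$ and $L$, with each $2s_j$ dividing $L$. Call $s\cdot\alpha$ the *weighted degree* of $x^\alpha$. Two measures *agree below $L$* if they have the same moments of weighted degree less than $L$.

For a compactly supported signed measure $\lambda$, define $\lambda^\tau$ by pushing $\lambda$ forward under $x\mapsto(\tau^{s_j}x_j)_j$ and then multiplying by $e^{|x|^2/2}$. Expanding in monomials gives
$$\mathrm{MMD}(\lambda^\tau,\mu^\tau)^2=\sum_\alpha\frac{\tau^{2s\cdot\alpha}}{\alpha!}\Big(\int x^\alpha\,\mathrm d(\lambda-\mu)\Big)^2.\tag{10}$$

**Lemma A.3.** *Let $\lambda$ be nonnegative and compactly supported, and let $\tau\downarrow0$.*

*(a) If a finitely supported signed $\mu$ agrees with $\lambda$ below $L$, then $\mathrm{MMD}(\lambda^\tau,\mu^\tau)=O(\tau^L)$.*

*(b) If no nonnegative measure with at most $N$ atoms agrees with $\lambda$ below $L$, then $\tau^{-L}e_N^+(\lambda^\tau)\to\infty$.*

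*Proof.* Part (a) follows from (10), since the series converges at $\tau=1$.

Suppose (b) fails. The map $\nu\mapsto\nu^\tau$ is a bijection on nonnegative measures with at most $N$ atoms. So there are $\tau_n\to0$ and such measures $\nu_n$ with $\mathrm{MMD}(\lambda^{\tau_n},\nu_n^{\tau_n})=O(\tau_n^L)$. By (10), the moments of $\nu_n$ of weighted degree less than $L$ converge to those of $\lambda$, and those of weighted degree $L$ stay bounded.

In particular $\int(1+\varrho)\,\mathrm d\nu_n$ is bounded, where $\varrho=\sum_jx_j^{L/s_j}$ is a sum of even powers. A subsequence therefore converges weakly to a nonnegative measure with at most $N$ atoms. Since $|x^\alpha|\le\varrho^{\,s\cdot\alpha/L}$, the monomials of weighted degree less than $L$ are uniformly integrable. The limit thus agrees with $\lambda$ below $L$, a contradiction. ∎

The mass of $\lambda^\tau$ tends to that of $\lambda$. For $\lambda\ne0$, normalizing $\lambda^\tau$ to a probability measure therefore preserves these orders.

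**Step 1: One block.** On $\mathbb R^m$, give $z_1$ weight 1 and give $z_2,\dots,z_m$ weight 2. Let $\lambda$ be uniform on
$$\Gamma=\{(t,t^2,\dots,t^m):t=1,\dots,m\}.$$
Let $t_\pm$ be the mean of $z_1$ under $\lambda$, plus or minus its standard deviation. For $j\ge2$, let $\ell_j(z_1)$ be the projection of $z_j$ onto $\mathrm{span}\{1,z_1\}$ in $L^2(\lambda)$. Let $\gamma$ put mass $\frac12$ at each of the two points $(t_\pm,\ell_2(t_\pm),\dots,\ell_m(t_\pm))$.

The monomials of weighted degree at most 3 are $1,z_1,z_1^2,z_1^3$, together with $z_j$ and $z_1z_j$ for $j\ge2$. The law of $z_1$ under $\lambda$ is symmetric about its mean, so $\gamma$ and $\lambda$ agree on the first four. For $a\in\{0,1\}$,
$$\int z_1^az_j\,\mathrm d\gamma=\int z_1^a\ell_j(z_1)\,\mathrm d\gamma=\int z_1^a\ell_j(z_1)\,\mathrm d\lambda=\int z_1^az_j\,\mathrm d\lambda .$$
Thus $\Delta=\lambda-\gamma$ annihilates all monomials of weighted degree at most 3.

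**Step 2: The signed rule.** On $(\mathbb R^m)^3$, take $L=8$ and
$$\mu=\lambda\otimes\gamma\otimes\gamma+\gamma\otimes\lambda\otimes\gamma+\gamma\otimes\gamma\otimes\lambda-2\,\gamma\otimes\gamma\otimes\gamma .$$
This measure has at most $12m+8$ atoms. Expanding $\lambda=\gamma+\Delta$ shows that $\lambda^{\otimes3}-\mu$ is a sum of products, each with at least two factors $\Delta$. A monomial of weighted degree at most 7 has weighted degree 4 or more in at most one block. Hence $\mu$ agrees with $\lambda^{\otimes3}$ below 8.

**Step 3: Rigidity of nonnegative rules.** Let $\nu\ge0$ agree with $\lambda^{\otimes3}$ below 8. The set $\Gamma$ is the common zero set of the following polynomials:

- $z_{j+1}-z_1z_j$, for $1\le j<m$;
- the affine function obtained from $\prod_{i=1}^m(t-i)$ by replacing each $t^j$, $j\ge1$, with $z_j$.

Their squares have weighted degree at most 6, so in each block they have $\nu$-integral zero. Therefore $\nu$ is carried by $\Gamma^3$.

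The points of $\Gamma$ are affinely independent. The indicator of any point of $\Gamma^3$ is thus the restriction of a product of three affine functions. Such a product has weighted degree at most 6. It follows that $\nu=\lambda^{\otimes3}$, which has $m^3$ atoms.

Lemma A.3 now proves the theorem, with $\pi_\tau$ the normalization of $(\lambda^{\otimes3})^\tau$. ∎

### A.4 Proofs of Theorem 3.5 and Corollary 3.6

A Gaussian integral gives $\hat\pi=(1-\theta)^{d/2}f$, where $f(u)=e^{\theta|u|^2/2}$. The monomial expansion gives
$$\|f\|^2=\Big(\sum_n\tbinom{2n}n(\theta/2)^{2n}\Big)^d=(1-\theta^2)^{-d/2}=1/p_0.$$
Comparing powers of $\theta$, the homogeneous part of $f$ of degree $2n$ has squared norm $p_n/p_0$.

**Nonnegative rules.** Such a rule has $\hat\nu=\sum_{i=1}^N\omega_ie^{u\cdot y_i}$ with $\omega_i\ge0$. Evaluation at $0$ gives $\sum_i\omega_i\le\|\hat\nu\|$. Dropping the nonnegative cross terms in $\|\hat\nu\|^2$ and applying Cauchy–Schwarz gives $\sum_i\omega_ie^{|y_i|^2/2}\le\sqrt N\,\|\hat\nu\|$. By Hölder's inequality,
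$$0\le\langle f,\hat\nu\rangle=\sum_i\omega_ie^{\theta|y_i|^2/2}\le\Big(\sum_i\omega_i\Big)^{1-\theta}\Big(\sum_i\omega_ie^{|y_i|^2/2}\Big)^\theta\le N^{\theta/2}\|\hat\nu\| .$$
The squared distance from $f$ to any multiple of $\hat\nu$ is therefore at least $1/p_0-N^\theta$. This proves the first bound.

**Signed rules.** Let $\chi_t(u)=t^{-2}\sum_j(e^{tu_j}+e^{-tu_j}-2)$. The function $\sum_{n\le r}(\theta\chi_t/2)^n/n!$ is a combination of at most $(2d+1)^r$ exponentials. It is therefore the embedding of a signed rule of that size.

As $t\downarrow0$, its Taylor coefficients are nonnegative and decrease to those of $\sum_{n\le r}(\theta|u|^2/2)^n/n!$. Dominated convergence gives convergence in $\mathcal F$. The squared distance from this limit to $f$ is $\sum_{n>r}p_n/p_0$, which proves the second bound. ∎

**Proof of Corollary 3.6(a).** Choose $s>0$ with $e^{s-s^2/2}\le\delta$. For $d\ge\max(2,2s^2)$, take $\theta=s/\sqrt d$. If $N\le e^{\sqrt d}$, then $N^\theta p_0\le e^{s-s^2/2}\le\delta$, which gives the lower bound. The distribution $(p_n)$ has mean $d\theta^2/(2(1-\theta^2))\le s^2$. For $r\ge s^2/\delta^2$, Markov's inequality gives $\sum_{n>r}p_n\le\delta^2$. ∎

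**Proof of Corollary 3.6(b).** The hypothesis forces $d\ge2$. Take $\theta=4(\log N)/d\le d^{-1/2}$, and put
$$x=d\theta^2/2=8(\log N)^2/d\le\tfrac12.$$
Then $N^\theta=e^{x/2}$ and $1/p_0\ge e^x$, so
$$1-N^\theta p_0\ge p_0(e^x-e^{x/2})\ge p_0x/2>0 .$$
Also $p_{n+1}/p_n=\theta^2(d/2+n)/(n+1)\le x$, so $\sum_{n\ge2}p_n\le2p_0x^2$. Theorem 3.5 with $r=1$ yields
$$e_N^+(\pi)^2\ge\frac{e_{2d+1}(\pi)^2}{4x}=\frac{d}{32(\log N)^2}\,e_{2d+1}(\pi)^2.\qquad∎$$

### A.5 Proof of Proposition 3.7

We use two theorems of Hilbert.

- Every complex ternary quintic outside a proper algebraic subset is a sum of seven fifth powers of linear forms, and the summands are unique up to order (Hilbert, 1888a).
- Every nonnegative polynomial of degree at most four in two real variables is a sum of squares of polynomials of degree at most two (Hilbert, 1888b).

**Step 1: An identifiable signed rule.** Let $\Phi(w,Y)$ be the vector of the 21 moments of degree at most five of $\mu=\sum_{i=1}^7w_i\delta_{y_i}$. These moments encode the quintic
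$$\sum_iw_i(u_0+y_{i1}u_1+y_{i2}u_2)^5.$$
Linear forms with nonzero $u_0$-coefficient are dense. By the first theorem, the complexification of $\Phi$ therefore has dense image. Moreover, for parameters outside a proper algebraic subset, the fibre of $\Phi$ consists only of permutations of the atoms.

Choose real parameters outside that subset such that:

- the nodes are distinct;
- $w_1,\dots,w_6>0>w_7$;
- $\int q^2\,\mathrm d\mu>0$ for every nonzero polynomial $q$ of degree at most two.

This is possible because the conditions define a nonempty open set: take six nodes lying on no conic, and take $|w_7|$ small. For this choice, no nonnegative measure with at most seven atoms has moment vector $\Phi(w,Y)$.

**Step 2: A positive target.** A nonnegative polynomial of degree at most five has degree at most four. By the second theorem, $\int p\,\mathrm d\mu>0$ for every nonzero such polynomial $p$.

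The moment vectors of smooth, compactly supported, nonnegative densities form a convex cone. If $\Phi(w,Y)$ were outside this cone, separation would give a nonzero polynomial $p\ge0$ of degree at most five with $\int p\,\mathrm d\mu\le0$. Hence some such density $\lambda$ has moment vector $\Phi(w,Y)$, and it has positive mass.

Lemma A.3, with $s=(1,1)$ and $L=6$, gives
$$\mathrm{MMD}(\lambda^\tau,\mu^\tau)=O(\tau^6),\qquad\tau^{-6}e_7^+(\lambda^\tau)\to\infty .\tag{11}$$

**Step 3: A local minimizer.** Take a small closed ball around $(w,Y)$ that contains no other point of its fibre, and on which the nodes stay distinct and the weights keep their signs. Consider $\mathrm{MMD}(\lambda^\tau,\sigma^\tau)$ as the parameters of $\sigma$ range over this ball.

On the boundary, $\Phi$ is bounded away from $\Phi(w,Y)$. By (10), the error there is at least $c\tau^5$, for some $c>0$ and all $\tau\le1$. At the centre it is $O(\tau^6)$. For small $\tau$, the minimum is therefore attained in the interior.

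Passing from $\sigma$ to $\sigma^\tau$ is a sign-preserving diffeomorphism of the parameters. We have thus found a joint local minimizer of the MMD in nodes and weights, with six positive weights and one negative weight. The squared MMD is strictly convex in the weights, so these are the optimal weights for their nodes. Optimal weights depend continuously on distinct nodes, so the nodes locally minimize $F_7$.

By (11), the ratio of $e_7^+(\lambda^\tau)$ to the error of this rule exceeds $C$ for small $\tau$. Normalizing $\lambda^\tau$ completes the proof. ∎
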